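# THE LONG-RUN COST OF INCOMPLETE LEARNING IN DYNAMIC ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent who solves a discounted multi-armed bandit problem optimally may settle on an inferior action. We ask how inferior that action can be. For bounded rewards and independent priors we find the exact worst-case mean square of the permanent loss, for every number of actions and every discount factor. The worst case involves no noise. We also find the sharp worst-case order of the mean loss when the gaps between actions have bounded densities, and its exact asymptotics for Bernoulli rewards.

KEYWORDS: Gittins index, incomplete learning, long-run loss, multi-armed bandits.

## 1. INTRODUCTION

Consider an agent who at each stage $t\ge1$ uses an action $X_t\in\{1,\dots,k\}$, where $k\ge2$. Given unknown parameters $\theta_1,\dots,\theta_k$, all rewards are independent, and those of action $j$ have a distribution $F_{\theta_j}$ on $[0,1]$ with mean $\mu_j=\mu(\theta_j)$. The family $\{F_\theta\}$ is arbitrary. The agent has a prior on the parameters and maximizes $E\sum_{t\ge0}\beta^t\mu_{X_{t+1}}$, where $0<\beta<1$ and $E$ includes integration over the prior. For independent priors it is optimal to use an action with the largest index (Gittins (1979)). Extending work of Rothschild (1974) and Banks and Sundaram (1992), Brezzi and Lai (2000) showed under regularity conditions that this rule eventually keeps to one action, which with positive probability is not the best.

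Their theorem leaves open whether the mistake matters. We study its size, the permanent loss per period

$$D=\max_j\mu_j-\lim_{t\to\infty}\mu_{X_t}.$$

Write $\varepsilon=1-\beta$ and $L=\log(1/\varepsilon)$. Patient agents are known to do well in the limit (cf. Kelly (1981), Fudenberg and He (2026)). The quantitative bounds on $D$ that we know of come from regret, since $ED$ is at most $\varepsilon$ times the discounted Bayes regret. This gives $ED=O(\sqrt{k\varepsilon})$ for arbitrary priors (cf. Audibert and Bubeck (2009)), and the same order for $ED^2$. For smooth priors on exponential families it gives $ED=O(\varepsilon L^2)$ (cf. Lai (1987), Chang and Lai (1987)). These regret rates are sharp, so that approach can go no further.

In Section 2 we prove a sharp inequality that bounds the Gittins index from below. In Section 3 we deduce that the largest possible value of $ED^2$, over all independent priors and all reward distributions, is exactly

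$$\max_{0\le x\le1}(1-x)^2\Big\{1-\Big(\frac{1-x}{1-\beta x}\Big)^{k-1}\Big\}.$$

This value is attained when a single reward reveals an action's mean, so noise does not make the worst case worse. For every joint prior, $ED^2\le(k-1)\varepsilon/4$. We also show that the worst-case order of $ED$ is $\varepsilon L\log L$ when the differences $\mu_i-\mu_j$ have bounded densities. In Section 4 we prove that, for Bernoulli rewards with fixed positive continuous prior densities, $ED$ is asymptotic to an explicit multiple of $\varepsilon L$.

## 2. A LOWER BOUND FOR THE GITTINS INDEX

Fix one action, with prior $\Pi$. A *trial* is a stopping time $\tau\ge1$ for its rewards, possibly randomized and possibly infinite. Its *weight* is $w(\theta)=1-E_\theta\beta^\tau$, and

$$\max\{\varepsilon,P_\theta(\tau=\infty)\}\le w(\theta)\le\min\{1,\varepsilon E_\theta\tau\}.\tag{2.1}$$

In proving their Theorem 1, Brezzi and Lai (2000) write the Gittins index as $\nu(\Pi)=\sup_\tau\int\mu w\,d\Pi/\int w\,d\Pi$. Randomization only mixes weights and does not change the supremum. Hence

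$$\nu(\Pi)\le x\iff\int(\mu-x)\,w\,d\Pi\le0\ \text{ for every trial.}\tag{2.2}$$

If a reward $Y$ is declared a success with probability $Y$, the outcomes are independent Bernoulli($\mu$) variables given $\theta$ (cf. Agrawal and Goyal (2012)). A trial based on these outcomes has a weight that depends only on $\mu$, and we then write $w(\mu)$.

THEOREM 1: *For every prior $\Pi$ and every $x\in[\nu(\Pi),1]$,*

$$\int(\mu-x)_+^2\,d\Pi\le(1-\beta)\,x(1-x)\,\Pi\{\mu<x\}.$$

*Equality holds at $x=\nu(\Pi)$ if $\mu$ takes only the values $0$ and $1$.*

PROOF: The case $x=1$ is trivial, and $\nu(\Pi)=0$ forces $\mu=0$ a.s. Let $0<x<1$. Start with one token. Each use of the action costs a token, and each success earns an independent number $G$ of tokens, where $P(G=g)=x(1-x)^{g-1}$ for $g\ge1$. Stop when no tokens remain.

This $\tau$ is the total progeny of a Galton–Watson process whose offspring distribution has mean $\mu/x$ and generating function

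$$s\mapsto1-\mu+\frac{\mu xs}{1-(1-x)s}.$$

For $\mu>x$ the fixed points are $1$ and $(1-\mu)/(1-x)$, so $P_\mu(\tau=\infty)=(\mu-x)/(1-x)$. For $\mu<x$ we have $E_\mu\tau=x/(x-\mu)$. By (2.1), the weight $w_x$ of this trial satisfies

$$(\mu-x)\,w_x(\mu)\ge\frac{(\mu-x)_+^2}{1-x}-\varepsilon x\,1_{\{\mu<x\}}.\tag{2.3}$$

The inequality follows from (2.2).

If $\Pi\{\mu=1\}=p=1-\Pi\{\mu=0\}$, then by (2.1) the best trial stops at the first failure. Thus

$$\nu=\frac{p}{p+\varepsilon(1-p)},\qquad\text{that is,}\qquad p=\frac{\varepsilon\nu}{1-\beta\nu}.\tag{2.4}$$

Hence $p(1-\nu)^2=\varepsilon\nu(1-\nu)(1-p)$. $\square$

We need two more facts about trials. Below, $c$ and $C$ denote positive constants that may change from line to line, and estimates involving $\log L$ are for small $\varepsilon$. Put $h(u)=0$ for $u\le0$ and

$$h(u)=\min\{u,\ \varepsilon u^{-1}\log\log(16/u)\},\qquad 0<u\le1.$$

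Splitting at $u=\sqrt\varepsilon$ shows that

$$h(u)\le C\varepsilon u^{-1}\log L,\qquad\int_0^1h(u)\,du\le C\varepsilon L\log L.\tag{2.5}$$

The first lemma is a test of power one in the manner of Darling and Robbins (1967). The second is a discounted form of Wald's (1947) information inequality.

LEMMA 1: *For $\alpha,x\in(0,1)$ there is a trial with $P_\mu(\tau<\infty)\le\alpha$ for $\mu\ge x$, and $u\,w(x-u)\le C_\alpha h(u)$ for $0<u\le x$. Its weight is right-continuous in $x$.*

PROOF: For $l\ge1$ let $t_l=2^l$ and $a_l=\{\log(l(l+1)/\alpha)/(2t_l)\}^{1/2}$. Stop at the first $t_l$ at which the proportion of successes is at most $x-a_l$. Then $\beta^\tau$ is right-continuous in $x$, and Hoeffding's inequality gives the first claim.

Let $\mu=x-u$. Whenever $t_l\ge C_\alpha u^{-2}\log\log(16/u)$ we have $a_l\le u/2$, and so $P_\mu(\tau>t_l)\le e^{-t_lu^2/2}$. Since $\sum_lt_le^{-t_lu^2/2}\le Cu^{-2}$, it follows that $E_\mu\tau\le C_\alpha u^{-2}\log\log(16/u)$. Now apply (2.1). $\square$

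With $\alpha=1/2$, the weight $\tilde w_x$ of this trial satisfies

$$(\mu-x)\,\tilde w_x(\mu)\ge\tfrac12(\mu-x)_+-Ch(x-\mu).\tag{2.6}$$

LEMMA 2: *Let $K(a,b)=\int_a^b(t-a)\,dt/\{t(1-t)\}$ be the Bernoulli Kullback–Leibler number. For every trial based on Bernoulli outcomes and all $a,b\in(0,1)$, the ratio $\rho=w(b)/w(a)$ satisfies*

$$\rho-1-\log\rho\le K(a,b)/\varepsilon.$$

PROOF: Let $N$ be independent of the trial, with $P(N\ge t)=\beta^t$ for $t=0,1,\dots$. Then $w(\mu)=P_\mu(N<\tau)$ and $E_a(\tau\wedge N)=\beta w(a)/\varepsilon$. The event $\{N<\tau\}$ is determined by $N$, the randomization and the first $\tau\wedge N$ outcomes. Wald's identity and the data-processing inequality therefore give

$$K(w(a),w(b))\le K(a,b)\,w(a)/\varepsilon.$$

Use $K(p,q)\ge p\log(p/q)+q-p$ and divide by $w(a)$. $\square$

## 3. THE LIMITING LOSS OF AN OPTIMAL RULE

In this section the joint prior is arbitrary unless stated otherwise. Fix an optimal rule. Let $\mathcal F_t$ be generated by the first $t$ actions and rewards together with $X_{t+1}$, and let $\mathcal F_\infty$ be generated by all the $\mathcal F_t$. The first half of the next proof follows Rosenberg, Solan and Vieille (2009).

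LEMMA 3: *There is an $\mathcal F_\infty$-measurable $\Lambda$ such that, almost surely, every action used infinitely often has mean $\Lambda$. For every action $i$ and every trial,*

$$E[(\mu_i-\Lambda)\,w(\theta_i)\mid\mathcal F_\infty]\le0\quad a.s.\tag{3.1}$$

PROOF: Let $V_t=\varepsilon E[\sum_{s\ge0}\beta^s\mu_{X_{t+s+1}}\mid\mathcal F_t]$ and $\hat\mu_t=E[\mu_{X_{t+1}}\mid\mathcal F_t]$. By optimality, $V_t$ is a.s. at least the corresponding conditional value of any other continuation. In particular $V_t\ge\hat\mu_t$, and so

$$E[V_{t+1}\mid\mathcal F_t]-V_t=(\varepsilon/\beta)(V_t-\hat\mu_t)\ge0.$$

Thus $V_t$ is a bounded submartingale. It converges to some $\Lambda$, and $\sum_t(V_t-\hat\mu_t)<\infty$ a.s., so $\hat\mu_t\to\Lambda$.

Let $S_j\in\mathcal F_\infty$ be the event that $j$ is used infinitely often. By the strong law, $\mu_j1_{S_j}$ is a.s. equal to an $\mathcal F_\infty$-measurable variable. Hence $E[\mu_j\mid\mathcal F_t]\to\mu_j$ on $S_j$, which gives $\mu_j=\Lambda$ on $S_j$.

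One available continuation runs the trial on fresh rewards of $i$ and then uses $j$ forever. Therefore

$$V_t\ge E[\mu_j+(\mu_i-\mu_j)\,w(\theta_i)\mid\mathcal F_t].$$

Letting $t\to\infty$ gives (3.1) on $S_j$, and the $S_j$ cover the sample space. $\square$

It follows that $D=\max_i(\mu_i-\Lambda)_+$. The inequality $E\Lambda\ge EV_0$ is the regret bound mentioned in Section 1.

We have $D=0$ on $\{\Lambda=1\}$. The same holds a.s. on $\{\Lambda=0\}$, by (3.1) with $\tau\equiv\infty$. On $\{0<\Lambda<1\}$, (3.1) remains true with $w=w_\Lambda$ or $w=\tilde w_\Lambda$. To see this, apply (3.1) for all rational $x$, approximate $\Lambda$ from above by rational-valued $\mathcal F_\infty$-measurable variables, and use dominated convergence. Both families of weights are right-continuous in $x$. For $w_x$ this holds because each $P_\mu(\tau=t)$ is a polynomial in $x$.

THEOREM 2: (i) *If $\theta_1,\dots,\theta_k$ are independent, then for every $r\ge2$,*

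$$ED^r\le\max_{0\le x\le1}(1-x)^r\Big\{1-\Big(\frac{1-x}{1-\beta x}\Big)^{k-1}\Big\}.\tag{3.2}$$

*For every $k$, $\beta$ and $r\ge2$, equality is attained by an optimal rule in a problem whose rewards equal their means.*

(ii) *For every joint prior, $ED^2\le(k-1)(1-\beta)/4$. For no $k$ can the constant $1/4$ be lowered.*

PROOF: We work on $\{0<\Lambda<1\}$. By (2.3) and (3.1),

$$E[(\mu_i-\Lambda)_+^2\mid\mathcal F_\infty]\le\varepsilon\Lambda(1-\Lambda)\,P(\mu_i<\Lambda\mid\mathcal F_\infty).\tag{3.3}$$

At most $k-1$ of the means lie below $\Lambda$, so summing over $i$ proves the bound in (ii).

For (i), let $\xi_i=(\mu_i-\Lambda)_+^2/(1-\Lambda)^2\in[0,1]$ and $p_i=E[\xi_i\mid\mathcal F_\infty]$. Since $1_{\{\mu_i<\Lambda\}}\le1-\xi_i$, (3.3) gives $(1-\Lambda)p_i\le\varepsilon\Lambda(1-p_i)$. Equivalently,

$$1-p_i\ge\frac{1-\Lambda}{1-\beta\Lambda}.$$

Moreover $p_j=0$ on $S_j$, so at least one $p_i$ vanishes. The means are conditionally independent given each $\mathcal F_t$, and hence, by martingale convergence, given $\mathcal F_\infty$. Since $r\ge2$,

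$$D^r=(1-\Lambda)^r\max_i\xi_i^{r/2}\le(1-\Lambda)^r\Big\{1-\prod_i(1-\xi_i)\Big\}.$$

Taking conditional expectations proves (3.2).

Now let $x$ attain the maximum in (3.2), and let action $k$ pay $x$ for sure. Let each other action, independently, pay $1$ forever with probability $\varepsilon x/(1-\beta x)$, and pay $0$ forever otherwise. By (2.4) all indices equal $x$. Using action $k$ forever is therefore optimal, and it gives equality in (3.2).

With $x=1/2$ the same construction gives $ED^2=\frac14\{1-(1+\varepsilon)^{1-k}\}$, which is asymptotic to $(k-1)\varepsilon/4$ as $\varepsilon\to0$. This completes (ii). $\square$

In particular $P(D\ge d)\le(k-1)(1-\beta)/(4d^2)$ in every problem. With two actions and $\beta=0.99$, the root mean square loss never exceeds $0.05$. The next example shows that $r=2$ is exactly the exponent below which noise matters.

EXAMPLE 1: Let action 1 have Bernoulli rewards, with mean $\frac12+\sqrt\varepsilon$ with probability $p$ and mean $\frac12-\sqrt\varepsilon$ otherwise. Let the other actions pay $\frac12$ for sure. By Lemma 2, $w(\frac12+\sqrt\varepsilon)\le Cw(\frac12-\sqrt\varepsilon)$ for all trials and all small $\varepsilon$. If we fix $p<1/(1+C)$, then by (2.2) it is optimal never to use action 1, and $ED^r=p\varepsilon^{r/2}$. The right side of (3.2) is at most $(k-1)\varepsilon^{\min(r,1)}$. So (3.2) fails for every $0<r<2$ once $\varepsilon$ is small.

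The prior in Example 1 puts substantial mass on a near tie. The mean loss is much smaller when near ties are rare.

THEOREM 3: (i) *For every joint prior, $ED\le C\sum_{i<j}Eh(|\mu_i-\mu_j|)$, where $C$ is an absolute constant. If each $\mu_i-\mu_j$, $i\neq j$, has a density bounded by $B$, then $ED\le Ck^2B\,\varepsilon L\log L$.*

(ii) *For every small $\varepsilon$ there is a problem with two Bernoulli actions and independent priors in which $\mu_1-\mu_2$ has a density bounded by $2$ and $ED\ge c\,\varepsilon L\log L$.*

PROOF: By (2.6) and (3.1),

$$E(\mu_i-\Lambda)_+\le CEh(\Lambda-\mu_i)\le C\sum_jEh(\mu_j-\mu_i).$$

Summing over $i$ and using (2.5) proves (i).

For (ii) we adapt the idea behind Farrell's (1964) lower bound for one-sided tests. Let $\Delta=\varepsilon^{1/4}$. We claim that there is $c_0>0$ such that, for every trial and every $b\in[\frac12,\frac12+\Delta]$,

$$I:=\int_0^{1/2}u\,w(\tfrac12-u)\,du\ge c_0\,\varepsilon L(\log L)\,w(b).\tag{3.4}$$

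Granting this, let $\mu_2=\frac12$. Let $\mu_1$ be uniform on $(\frac12,\frac12+\Delta)$ with probability $p=c_0\varepsilon L(\log L)/\Delta$, and uniform on $(0,\frac12)$ otherwise. Its density is at most $2$. Since $w\ge\varepsilon$, we have $I\ge\varepsilon/8$, and every trial satisfies

$$\int(\mu_1-\tfrac12)\,w\,d\Pi\le I/2-2(1-p)I\le-\varepsilon/16.$$

The index of action 1 is thus below $\frac12$. That action is never used, and $ED=p\Delta/2$, as required.

Because $I\ge\varepsilon/8$, it suffices to prove (3.4) when $w(b)\ge L^{-2}$. Put $s(t)=P_b(\tau>t)$. Since $w(b)\le s(t)+\varepsilon t$,

$$s(t)\ge w(b)/2\ge L^{-2}/2\qquad\text{for }t\le\varepsilon^{-3/4}.$$

For $u\in[\Delta,\sqrt\Delta]$ let $t_1=L^{-5}u^{-2}$ and $t_2=u^{-2}(\log L)/100$. Both are below $\varepsilon^{-3/4}$. In the variable $\log u^{-2}$ the following integral telescopes, and we obtain

$$\int_\Delta^{\sqrt\Delta}\log\frac{s(t_1)}{s(t_2)}\,\frac{du}u\le\tfrac12\log(t_2/t_1)\,\log(2L^2)=O((\log L)^2).$$

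The range of integration has $du/u$-measure $L/8$. Hence the set $U$ of those $u$ for which $s(t_2)\ge(1-L^{-1/2})s(t_1)$ has $du/u$-measure at least $L/16$.

Fix $u\in U$ and put $a=\frac12-u$. Let $Z_t$ be the likelihood ratio of $a$ to $b$ after $\lfloor t\rfloor$ outcomes. Then

$$E_bZ_t^2=\Big\{1+\frac{(b-a)^2}{b(1-b)}\Big\}^{\lfloor t\rfloor},\tag{3.5}$$

which is at most $e^{20u^2t}$. So $\operatorname{Var}_bZ_{t_1}=O(L^{-5})=o(s(t_1)^2)$. Consequently $P_a(\tau>t_1)=(1+o(1))s(t_1)$ and $E_b[Z_{t_1}^2;\tau>t_1]\le3s(t_1)$. By the Cauchy–Schwarz inequality,

$$P_a(t_1<\tau\le t_2)^2\le P_b(t_1<\tau\le t_2)\,E_b[Z_{t_2}^2;\tau>t_1]\le3L^{-1/2}L^{1/5}s(t_1)^2.$$

Therefore $P_a(\tau>t_2)\ge s(t_1)/2\ge w(b)/4$, and

$$w(a)\ge(1-\beta^{t_2})\,w(b)/4\ge\varepsilon t_2\,w(b)/8.$$

Multiplying by $u$ and integrating over $U$ gives (3.4). $\square$

## 4. EXACT ASYMPTOTICS FOR BERNOULLI REWARDS

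The prior in Theorem 3(ii) changes with $\beta$. For fixed regular priors the iterated logarithm disappears and the constant can be identified.

THEOREM 4: *Let the rewards be Bernoulli. Let $\mu_1,\dots,\mu_k$ be independent, with distribution functions $H_j$ and with densities $f_j$ that are positive and continuous on $[0,1]$. Then, as $\beta\to1$, under any index rule,*

$$ED\sim(1-\beta)\log\frac1{1-\beta}\ \sum_{i=1}^k\sum_{j\ne i}\int_0^1x(1-x)f_i(x)f_j(x)\prod_{l\ne i,j}H_l(x)\,dx.$$

PROOF: Constants may now depend on $k$ and the priors. We first treat one action and drop its subscript. Let $\nu_n$ be its index and $\bar Y_n$ its average reward after $n$ uses. By Theorem 1 of Brezzi and Lai (2000), $\nu_n$ differs from the posterior mean by at most $\beta/\varepsilon$ posterior standard deviations. So $\nu_n\to\mu$ a.s. under each $P_\mu$. Define

$$T=T(x)=\inf\{n\ge0:\nu_n\le x\},\qquad\ell(x,y)=E[(\mu-x-y)_+;\,T(x)<\infty].$$

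The posterior at $T$ has index at most $x$. Thus (2.2), (2.6) and (2.5) give

$$\ell(x,0)\le CEh(x-\mu)\le C\varepsilon L\log L\qquad(0\le x\le1).\tag{4.1}$$

Put

$$\sigma^2=x(1-x),\quad\kappa=(\log L)^{-2},\quad M=L^{1/4},\quad\omega=\exp(L^{1/3}),\quad y_0=L\sqrt\varepsilon.$$

Steps 1–3 show that, uniformly in $x\in[\kappa,1-\kappa]$ and $y\in[0,y_0]$,

$$\ell(x,y)=\{\sigma^2f(x)+o(1)\}\,\varepsilon L.\tag{4.2}$$

All estimates in these steps are uniform in such $x$ and in $u\in R=[\omega\sqrt\varepsilon,1/\omega]$. Note that

$$\int_Rf(x-u)\,\frac{du}u=\{f(x)+o(1)\}\,\frac L2.\tag{4.3}$$

*Step 1: the gap is well estimated at time $T$.* We show that for $u\in R$, with $P_{x-u}$-probability $1-O(1/L)$,

$$M/u^2\le T-1<\infty\quad\text{and}\quad|\bar Y_n-(x-u)|\le uL^{-1/10}\ \text{ for }n=T-1,\,T.\tag{4.4}$$

By (4.1) and the positivity of $f$, some $v\in[u,2u]$ has $P_{x+v}(T<\infty)\le C\varepsilon L^2/u^2\le CL^2\omega^{-2}$. Let $m=\lceil M/u^2\rceil$. The Cauchy–Schwarz inequality and (3.5) give

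$$P_{x-u}(T\le m)^2\le CL^2\omega^{-2}e^{CM/\kappa}\le1/\omega.$$

By the maximal form of Hoeffding's inequality for the reversed martingale $\bar Y_n$,

$$P_{x-u}\Big\{\sup_{n\ge m}|\bar Y_n-(x-u)|>uL^{-1/10}\Big\}\le2\exp(-2L^{1/20}).$$

Finally, $T<\infty$ a.s. because $\nu_n\to x-u$. This proves the claim.

*Step 2: upper bound.* Fix $\eta\in(0,\frac14)$. At time $T$ start the trial $\tau=\tau'\wedge\tau''$, where $\tau'$ comes from Lemma 1 with $\alpha=\eta^2$. If $T\ge1$ and $\delta:=x-\bar Y_T\in(0,2/\omega]$, let

$$\tau''=\inf\Big\{t\ge1:\sum_{s=1}^t(Y_{T+s}-x+\delta/2)\le-\eta\sigma^2/\delta\Big\}.$$

Otherwise let $\tau''=\infty$.

In the first case put $\gamma=(1-\eta)\delta/\sigma^2=o(1)$. For $\mu\ge x$,

$$\log E_\mu e^{-\gamma(Y-x+\delta/2)}\le\tfrac12\gamma^2\sigma^2e^\gamma-\tfrac12\gamma\delta\le0.$$

The supermartingale maximal inequality gives $P_\mu(\tau''<\infty)\le e^{-\eta(1-\eta)}$. So in either case

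$$w(\mu)\ge1-e^{-\eta(1-\eta)}-\eta^2\ge\eta(1-3\eta)\qquad(\mu\ge x).$$

For $\mu=x-u$ we always have $u\,w(\mu)\le C_\eta h(u)$. If $u\in R$ and (4.4) holds, then $\delta=(1+o(1))u$, and Wald's identity gives

$$u\,w(\mu)\le\varepsilon u\,\frac{\eta\sigma^2/\delta+1}{u-\delta/2}=(1+o(1))\,\frac{2\eta\sigma^2\varepsilon}u.$$

Apply (2.2) to the posterior at $T$ and take expectations. We obtain

$$\eta(1-3\eta)\,\ell(x,0)\le(1+o(1))\,2\eta\sigma^2\varepsilon\int_Rf(x-u)\frac{du}u+C_\eta\int_{(0,1)\setminus R}h+\frac{C_\eta}L\int_Rh.$$

By (2.5) and $h(u)\le u$, the last two terms are $O(\varepsilon L^{1/3}\log L)$. Using (4.3) and then letting $\eta\to0$ gives the upper bound in (4.2).

*Step 3: lower bound.* Fix $u\in R$ and rewards $Y_1,\dots,Y_T$ satisfying (4.4). We show that

$$E[(\mu-x-y_0)_+\mid Y_1,\dots,Y_T]\ge(1-o(1))\,2\sigma^2\varepsilon/u.\tag{4.5}$$

The quantity $\ell(x,y_0)$ is the integral of the left side over $\{T<\infty\}$ with respect to the mixture $\int P_\mu f(\mu)\,d\mu$. So (4.5), Step 1 and (4.3) give the lower bound in (4.2).

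Let $n=T-1$, and now put $\delta=x-\bar Y_n=(1+o(1))u$. Then $n\delta^2\ge M/2$. The posterior density $\pi$ after $n$ rewards is within constant factors of the beta density

$$g(\mu)=(n+1)\binom n{n\bar Y_n}\mu^{n\bar Y_n}(1-\mu)^{n-n\bar Y_n},\qquad(\log g)'(\mu)=-\frac{n(\mu-\bar Y_n)}{\mu(1-\mu)}.$$

In particular $\int(\mu-\bar Y_n)^2\pi\le C/n$. Let $A_r=\int_x^1(\mu-x)^r\pi$. Since $g(x+v)e^{4n\delta v}$ is nonincreasing in $v\ge0$, a likelihood-ratio comparison with the gamma densities of rate $4n\delta$ gives

$$A_{r+1}\le CA_r/(n\delta)\le C\delta A_r/M\qquad(r=1,2).\tag{4.6}$$

Because $\nu_n>x$, some trial has $\int(\mu-x)_+w\,\pi>\int(x-\mu)_+w\,\pi$. The interval $|\mu-\bar Y_n|\le\delta M^{-1/4}$ has posterior probability $1-o(1)$. If $a$ minimizes the continuous function $w$ on this interval, then

$$\int(\mu-x)_+\,w\,\pi\ge(1-o(1))\,\delta\,w(a).\tag{4.7}$$

For fixed $\eta>0$, small $\varepsilon$ and all $v\in[0,1-x]$, we claim that

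$$\frac{\varepsilon\,w(x+v)}{w(a)}\le(1+\eta)^4\frac{\delta^2}{2\sigma^2}+\frac{C_\eta v^2}{\kappa^2}.\tag{4.8}$$

For $v>\kappa/2$ this holds because the left side is at most $1$, by (2.1). For $v\le\kappa/2$, Lemma 2 bounds the left side by $(1+\eta)K(a,x+v)+C_\eta\varepsilon$, where $\varepsilon=o(\delta^2)$. The integral defining $K(a,x+v)$ is at most $(1+\eta+o(1))^2\delta^2/(2\sigma^2)$ if $v\le\eta\delta$, and at most $C_\eta v^2/\kappa$ if $\eta\delta<v\le\kappa/2$. This proves (4.8).

Insert (4.8) into (4.7). By (4.6), $A_3/\kappa^2=o(\delta^2A_1)$. Since $\eta$ is arbitrary,

$$A_1\ge(1-o(1))\,2\sigma^2\varepsilon/\delta.\tag{4.9}$$

It remains to account for the shift $y_0$ and for the last reward. Hoeffding's inequality gives $g\le(n+1)e^{-2n\delta^2}$ on $[x,1]$. Since $A_1\ge\varepsilon$ and $\delta^2\ge\varepsilon$, we get $\varepsilon^2\le Cn\delta^2e^{-2n\delta^2}$, and hence $n\delta^2\le2L$.

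The formula for $(\log g)'$ gives $A_0\le Cg(x)/(n\delta)$. It also gives $g(x+v)\ge cg(x)$ for $0\le v\le\kappa/(n\delta)$, so that $A_1\ge cg(x)\kappa^2/(n\delta)^2$. Therefore

$$y_0A_0/A_1\le Cy_0n\delta/\kappa^2\le CL^2/(\kappa^2\omega)\to0.$$

The reward $Y_T$ multiplies $\pi$ by $q/\int q\pi$, where $q(\mu)$ is $\mu$ or $1-\mu$. We have $q(x)\ge\kappa$ and $\int q\pi\le q(x)+2\delta$. The left side of (4.5) is thus at least

$$\frac{q(x)(A_1-y_0A_0)-A_2}{q(x)+2\delta}=(1-o(1))A_1.$$

With (4.9), this proves (4.5) and hence (4.2).

*Step 4: combining the actions.* Let $\underline\nu_j=\inf_n\nu_{j,n}\le\mu_j$, computed from the whole reward sequence of action $j$, observed or not. Integrating (4.1) over $x$ gives $E(\mu_j-\underline\nu_j)^2\le C\varepsilon L\log L$. Put

$$m_i=\max_{j\ne i}\mu_j,\qquad\lambda_i=\max_{j\ne i}\underline\nu_j,\qquad\Omega_i=\{m_i-\lambda_i<y_0,\ 2\kappa\le m_i\le1-\kappa\}.$$

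These are independent of the mean and rewards of action $i$. By Markov's inequality and the boundedness of the densities, $P(\Omega_i^c)=O(\kappa)$.

Let $J$ be an action used infinitely often. Each $\nu_{J,n}$ is at some stage at least the current index of every other action. Hence $\underline\nu_J=\max_j\underline\nu_j$, and $T_i(\underline\nu_J)<\infty$ for every action $i$ used finitely often.

If $D>0$, the best action $i$ is used finitely often, and $\lambda_i=\underline\nu_J\le\mu_J$. So

$$D\le\sum_i(\mu_i-\lambda_i)_+1_{\{T_i(\lambda_i)<\infty\}}.$$

Conversely, on $\Omega_i\cap\{T_i(m_i-y_0)<\infty\}$ we have $\underline\nu_i<\lambda_i$. Then $J\ne i$ and $D\ge(\mu_i-m_i)_+$. At most one $i$ has $\mu_i>m_i$, and therefore

$$\sum_iE[\ell_i(m_i-y_0,y_0);\Omega_i]\le ED\le\sum_iE\,\ell_i(\lambda_i,0).$$

By (4.1), the events $\Omega_i^c$ contribute $O(\kappa\varepsilon L\log L)=o(\varepsilon L)$ to the right side. By (4.2), both sides then equal

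$$\varepsilon L\Big\{\sum_iE[m_i(1-m_i)f_i(m_i)]+o(1)\Big\}.$$

The theorem follows, since $m_i$ has density $\sum_{j\ne i}f_j\prod_{l\ne i,j}H_l$. $\square$

EXAMPLE 2: For $k$ Bernoulli actions with uniform priors, the double sum is $k(k-1)\int_0^1x^{k-1}(1-x)\,dx$. Hence

$$ED\sim\frac{k-1}{k+1}\,(1-\beta)\log\frac1{1-\beta}.$$

Our arguments run in the opposite direction to earlier ones. Brezzi and Lai (2000) bound the index from above, and Rosenberg, Solan and Vieille (2009) bound the total myopic cost of experimentation from above. Such bounds show that experimentation stops. Theorem 1 limits what can remain undiscovered when it does. Bounding an index from below by evaluating a particular stopping rule is classical (cf. Berry and Fristedt (1985)). What is special about the branching trial is that its survival probability and expected length give an inequality that is valid for all priors and attained.

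The integrals in Theorem 4 also appear in Lai's (1987) formula for the Bayes regret, where they multiply a squared logarithm. For Brownian rewards with a normal prior, the analogue of (4.9) can be read from the boundary expansion of Chang and Lai (1987). The use of running minima in Step 4 is standard (cf. Weber (1992)), and Zhou, Li and Wang (2026) use it to approximate the absorption probabilities of greedy rules.

Two questions remain open. For dependent priors, Theorem 2(ii) determines the worst case only to first order in $1-\beta$. Also, the example in Theorem 3(ii) has an action with known mean, and we do not know whether the factor $\log L$ is needed when the means are independent and all have bounded densities.
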